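\documentclass[12pt, reqno]{amsart}

\usepackage{amssymb,amsthm,amsfonts,amsmath}
\usepackage{hyperref}

\newcommand{\prob}{{\mathbb P}}
\newcommand{\ex}{{\mathbb E}}
\newcommand{\Nat}{\mathbb N}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{{\bf 1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title[Approach to equilibrium in Gnedin's model]
{Approach to Equilibrium in Gnedin's Species Sampling Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}\noindent
Gnedin's rule of succession, alternated with deletion of a random ball, defines a
Markov chain on partitions of $n$. For all parameters $\gamma>0$ and $\zeta$ for which
the number of types has unbounded range, the chain is shown to have a total variation
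cutoff at time $n^2\log^2 n/(2\gamma)$, with Gaussian profile. The relaxation time is
asymptotic to an explicit multiple of $n^2\log n$, whose form changes at $\gamma=2$.
On this time scale the number of types in the stationary chain converges, in
finite-dimensional distributions, to a birth-and-death process.
\end{abstract}

\maketitle

\section{Introduction}\label{Intro}
\noindent
A rule of succession for an exchangeable partition tells how to add a ball to an
allocation of $n$ balls in boxes. The same rule can drive a population of constant size,
if one repeats two steps:
\begin{itemize}
\item[(up)] add a ball according to the rule,
\item[(down)] delete one of the $n+1$ balls, chosen uniformly at random.
\end{itemize}
The box sizes then form the {\it up-down chain} \cite{BO, Fulman}, whose equilibrium is
the sampling formula of the partition. Apart from the order of the two steps, this is a
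Moran model of population genetics, and also the Gibbs sampler which statisticians apply
to mixture models \cite{MH}, run without data.

For the Ewens--Pitman partitions the chain is well understood. Petrov \cite{Petrov}
found its eigenvalues and a diffusion limit on the time scale $n^2$. Fulman
\cite{Fulman}, who takes the steps in the opposite order, proved that the separation
mixing time has order $n^2$, and for $\theta=1$ computed a limit profile which shows that
there is no cutoff. Behind these results is a commutation relation between the two steps;
see \cite{FRL} for a general theory. The scale $n^2$ also governs the Dirichlet model
with a fixed number of types \cite{Petrov, AMZ}. Outside the Ewens--Pitman family, the
dynamics of the number of types has been studied for generalized gamma priors, which
have infinitely many types \cite{RS}.

Gnedin \cite{Gnedin} introduced a partition with a finite but random number of boxes $K$,
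in which a new box is opened with probability
$(k^2-\gamma k+\zeta)/(n^2+\gamma n+\zeta)$ when $n$ balls occupy $k$ boxes. In his model
$K$ is drawn once and for all. Under the up-down dynamics, however, boxes appear and
vanish, and one may ask: {\it how long does the population remember how many types it
has?} We have not found this question in the literature.

This note gives the answer when $\gamma>0$ and $k^2-\gamma k+\zeta>0$ for all $k\in\Nat$,
which is the case where $K$ is finite with unbounded range. The behaviour is quite unlike
that of the Ewens--Pitman chain. The worst-case total variation distance from equilibrium
drops from $1$ to $0$ along a Gaussian curve at times
\begin{equation}\label{time}
t_n(r)=\left\lfloor n^2\left(\frac{\log^2 n}{2\gamma}
+r\sqrt{\frac{2\log^3 n}{3\gamma^3}}\,\right)\right\rfloor,\qquad r\in{\mathbb R}
\end{equation}
(Theorem \ref{Tcut}). The spectral gap is asymptotic to $\rho/(n^2\log n)$, where
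\begin{equation}\label{rho}
\rho=\begin{cases}\gamma^2/4, & 0<\gamma\leq 2,\\ \gamma-1,& \gamma\geq 2\end{cases}
\end{equation}
(Theorem \ref{Tgap}). Neither formula involves $\zeta$. In equilibrium, and on the time
scale $n^2\log n$, the number of boxes converges in finite-dimensional distributions to a
process with birth rates $k^2-\gamma k+\zeta$ and death rates $k(k-1)$
(Theorem \ref{TBD}). The proofs use no commutation relation. They rest on an exact
identity for the harmonic numbers of the box sizes.

\section{Construction of the chain}\label{Constr}
\noindent
Throughout we assume that
\begin{equation}\label{ass}
\gamma>0,\qquad g(k):=k^2-\gamma k+\zeta>0\quad\text{for all }k\in\Nat .
\end{equation}
In particular, $g(k)/k^2$ is bounded away from $0$ and $\infty$. A state is a partition
$\lambda$ of the integer $n$, with some number $k$ of parts $n_1,\dots,n_k$. Write
$$g=g(k),\qquad f=n-k+\gamma,\qquad h=(n+k)f+g=n^2+\gamma n+\zeta .$$
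Gnedin's rule sends the next ball
\begin{itemize}
\item[(O)] to the old box $j$ with probability $(n_j+1)f/h$,
\item[(N)] to a new box with probability $g/h$.
\end{itemize}
We need the following facts from \cite[Sections 2, 3]{Gnedin}. Started with one ball, the
rule generates an exchangeable partition. Let $\pi_n$ be the law of the box sizes after
$n$ balls, and $K_n$ the number of boxes. Given $K_n=k$, the sizes listed in random order
are uniformly distributed over the compositions of $n$ with $k$ parts. Finally, $K_n$
increases to a finite limit $K$, whose law $p_k=\prob(K=k)$ satisfies
\begin{equation}\label{pk}
k(k+1)\,p_{k+1}=g(k)\,p_k,\qquad p_k\sim {\rm const}\cdot k^{-\gamma-1}.
\end{equation}

Let $(X_t)$ be the up-down chain and $T$ its transition matrix. By exchangeability the two
steps are adjoint conditional expectations between $L^2(\pi_n)$ and $L^2(\pi_{n+1})$.
Hence $T$ is reversible with respect to $\pi_n$ and has nonnegative eigenvalues. We shall
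work with the generator
$$\cL=N(T-I),\qquad N=\frac{(n+1)h}{n}=n^2+O(n).$$
It moves a ball from box $i$
\begin{equation}\label{rates}
\text{to box $j\neq i$ at rate }\ \frac fn\, n_i(n_j+1),\qquad
\text{to a new box at rate }\ \frac gn\, n_i .
\end{equation}
These rates are positive, so the chain is irreducible. We write $\Delta\varphi$ for the
increment of a function $\varphi$ in a move, and $\sum q\,(\cdots)$ for a sum over the
moves weighted by their rates. Thus $\cL\varphi=\sum q\,\Delta\varphi$.

The following heuristic explains (\ref{time}), though it is not used in the proofs.
Measure time in units of $n^2$ steps. A small box of size $m$ gains and loses balls at
rates close to $m+1$ and $m$, so a new box reaches the typical size $n/k$ with probability
about $1/y$, where $y=\log(n/k)$. Boxes of typical size are therefore born at rate $g/y$,
and by (\ref{pk}) and reversibility they die at rate $k(k-1)/y$. The terms $k^2$ cancel in
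the drift, and $y$ travels from $0$ to $\log n$ like a diffusion with drift $\gamma/y$ and
variance $2/y$.

Below $n$ is always sufficiently large. The letters $c,C$ denote positive constants which
may depend on $\gamma,\zeta$ and on auxiliary parameters already fixed, but not on $n$ or
on the state. The symbols $O$ and $o$ are likewise uniform in the state.

\section{Harmonic numbers of the box sizes}
\noindent
Let $H_m=1+\frac12+\dots+\frac1m$, $H_0=0$, and $\ell=H_n$. Define
$$S=\sum_{j=1}^k H_{n_j},\qquad Q=\sum_{j=1}^k H_{n_j}^2,\qquad
\Gamma=\sum q\,(\Delta S)^2,\qquad G=\prod_{j=1}^k(1-uH_{n_j}),$$
where $u$ is a parameter. Let $A$ be the sum of the $k$ products obtained from $G$ by
omitting one factor, and $B$ the sum of the $k(k-1)$ products obtained by omitting an
ordered pair of factors. Put
$$b=\frac{(k-1)f+g}{n}=k-1+\frac{k-\gamma+\zeta}{n}.$$

\begin{lemma}\label{Lexact}
We have
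\begin{gather}
\cL G=u(bA-gG)-\frac{u^2}{n}(fB+gA),\label{LG}\\
\cL S=g-bk=k\Big(1-\gamma-\frac kn\Big)+O(1),\qquad \cL Q=\Gamma-2b(S-k).\label{LS}
\end{gather}
\end{lemma}
\begin{proof}
The down step picks a box of size $m$ with probability $m/(n+1)$ and raises its factor by
$u/m$. So the mean of $G$ after this step is $G+uA/(n+1)$. The up step picks a box of size
$m$ with probability $(m+1)f/h$ and lowers its factor by $u/(m+1)$, or else appends a
factor $1-u$. So the means of $G$ and $A$ after the up step are
$$G-\frac{u(fA+gG)}{h},\qquad A+\frac{gG-u(fB+gA)}{h}.$$
Composing the steps and using $h-(n+1)f=nb$ gives (\ref{LG}).

Now expand $G=1-uS+u^2(S^2-Q)/2-\cdots$, $A=k-u(k-1)S+\cdots$ and $B=k(k-1)-\cdots$.
The coefficients of $u$ and $u^2$ in (\ref{LG}) give $\cL S=g-bk$ and
$\cL(S^2-Q)=2S\cL S+2b(S-k)$. Since $\cL (S^2)=2S\cL S+\Gamma$, we obtain (\ref{LS}).
\end{proof}

From now on $u=(1-x)/\ell$ with fixed $x\in(0,1)$, so all factors of $G$ lie in $[x,1]$.
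Writing $A=(k+Z)G$ we get from (\ref{LG})
\begin{equation}\label{LG2}
\cL G=uG\,\big(bZ+bk-g+O(k^2/\ell)\big),\qquad
Z=\sum_{j=1}^k\Big(\frac1{1-uH_{n_j}}-1\Big).
\end{equation}
Since $Z\leq k/x$ and $G\leq e^{-uk}$, it follows that
\begin{equation}\label{Gbound}
|\ell\cL G|\leq Ck^2G\leq C\ell^2,\qquad\text{and}\qquad
\ell\cL G=o(1)\ \text{ for }k>\ell^3 .
\end{equation}

Three more statistics will be used:
$$a=\frac Sk,\qquad y=\log\frac nS,\qquad W=\frac1a+\frac{\Gamma}{S^2}.$$
Note that $\ell\leq S\leq n$, $1\leq a\leq\ell$, $Q\leq \ell S$ and $W\geq1/\ell$. The
next lemma shows that $a$ cannot be much larger than $y$, and can be much smaller only
where $S$ fluctuates rapidly.

\begin{lemma}\label{Lineq}
In every move $|\Delta S|\leq1$ and $|\Delta Q|\leq2\ell|\Delta S|$. In every state
\begin{gather}
\Gamma\geq c\,(n-k)\,k\,e^{-a},\label{Gam}\\
a\leq y+1+\log\ell,\qquad -(1+\log\ell)\,W\leq \frac ya-1\leq CW.\label{ya}
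\end{gather}
\end{lemma}
\begin{proof}
In a move $\Delta S=1/m-1/m'$ and $\Delta Q=\chi(m)-\chi(m')$ for some
$1\leq m,m'\leq n$, where $\chi(m)=H_m^2-H_{m-1}^2$. The first claim follows by
telescoping, because
$$\chi(m)-\chi(m+1)=\Big(\frac1m-\frac1{m+1}\Big)
\Big(2H_m-\frac{m+1}m-\frac m{m+1}\Big).$$
By (\ref{rates}),
$$\Gamma=\frac fn\sum_{i\neq j}\Big(\frac{n_i}{n_j+1}+\frac{n_j+1}{n_i}-2\Big)
+\frac gn\sum_i\frac{(n_i-1)^2}{n_i}.$$
Let $R=\sum_i1/n_i$. The first sum is nonnegative and at least $nR-2k^2$, and the second
is at least $(n-k)/2$. Hence
$$\Gamma\geq\frac{n-k}{n}\big((nR-2k^2)_++ck^2\big)\geq c\,(n-k)R .$$
As $1/m\geq e^{-H_m}$, Jensen's inequality gives $R\geq ke^{-a}$, which proves
(\ref{Gam}).

From $H_m\leq1+\log m$ and concavity, $a\leq1+\log(n/k)=1+y+\log a$. This gives the first
two inequalities in (\ref{ya}). For the last one we may assume $y>a\geq1$. Then
$k\leq S<n/e$, and (\ref{Gam}) yields $\Gamma/S^2\geq ce^{y-a}/a\geq c(y-a)/a$.
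\end{proof}

The quantity $\Gamma$ is sensitive to small boxes and is not determined by $S$, even
approximately. But by (\ref{LS}) we can adjust its coefficient in the drift of a function
of $S$ by adding a multiple of $Q$. This is an instance of the method of perturbed test
functions \cite{PSV}.

\begin{lemma}\label{Ltest}
Let $s=S+M\ell$ with $M\geq0$, and let $\Phi=F(s)+J(s)Q$ with smooth $F,J$. Suppose that,
for a given state and some number $D$, the bounds $|F^{(j+1)}|\leq Ds^{-j-1}$ and
$|J^{(j)}|\leq Ds^{-j-2}$, $j=0,1,2$, hold on $[s-1,s+1]$. Then in this state
\begin{align*}
\cL\Phi={}&kF'\Big(1-\gamma-\frac kn\Big)+\Big(\frac{F''}2+J\Big)\Gamma-2Jk(S-k)\\
&+O\Big(\frac Ds+\frac{D\ell}{s}\Big(\frac ks+\frac{\Gamma}{s^2}\Big)\Big),
\end{align*}
and $\Delta\Phi=F'\Delta S+O(D\ell|\Delta S|/s^2)$. The implied constants depend only on
$\gamma,\zeta$.
\end{lemma}
\begin{proof}
By Taylor's formula $\cL F=F'\cL S+F''\Gamma/2+O(D\Gamma/s^3)$. Also
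$$\cL(JQ)=J\cL Q+Q\cL J+\sum q\,\Delta J\,\Delta Q .$$
Here $Q\leq\ell s$ and $\cL J=O(Dk/s^3+D\Gamma/s^4)$, while the last sum is
$O(D\ell\Gamma/s^3)$ by Lemma \ref{Lineq}. It remains to substitute (\ref{LS}), with
$b=k+O(1)$. The formula for $\Delta\Phi$ follows from the same bounds on $Q$ and
$\Delta Q$.
\end{proof}

\section{The time to reach a single box}
\noindent
Let $\tau$ be the first time $t\geq0$ at which $X_t$ is the single-box partition $(n)$.
We first construct a Lyapunov function, which will serve also for the spectral gap.
Put $\beta=\min(\gamma/2,1)$, so that $\rho=\beta(\gamma-\beta)$.

\begin{lemma}\label{LLyap}
For every $\eta>0$ there are constants $k_0,c,C$ and, for large $n$, a function $U$ such
that $c\leq U/(S/\ell)^\beta\leq C$ and
\begin{align}
\cL U&\leq-cUW+C\ell^{-1}\one\{k\leq k_0\},\label{U1}\\
-\ell\cL U&\geq(\rho-\eta)\,U\qquad\text{for }k>k_0.\label{U2}
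\end{align}
\end{lemma}
\begin{proof}
We choose, in this order, a small $\eps>0$ and large constants $\Theta$ and $M$. With
$s=S+M\ell$ let $U=F(s)+J(s)Q$, where
$$F(s)=\beta\ell^{-\beta}\int_0^s t^{\beta-1}e^{-\Theta t/n}\,dt,\qquad
J(s)=(1-\beta-\eps)\frac{F'(s)}{2s}.$$
We have $S\leq s\leq(1+M)S$, $s\leq2n$, and
\begin{equation}\label{Fb}
sF'(s)/\beta=e^{-\Theta s/n}(s/\ell)^\beta\leq F(s)\leq(s/\ell)^\beta .
\end{equation}
Moreover $|JQ|\leq\ell F'\leq\eps F$ if $M\geq1/\eps$. So $U$ has the stated order.

Lemma \ref{Ltest} applies with $D=CsF'(s)$, where $C$ depends on $\Theta$ but not on $M$.
It gives, with an implied constant independent of $M$,
\begin{align*}
\frac{\cL U}{kF'}={}&1-\gamma-\frac kn-(1-\beta-\eps)\frac{S-k}s
-\frac{\Gamma}{2k}\Big(\frac\eps s+\frac\Theta n\Big)\\
&+O\Big(\frac1k+\frac1M\Big(1+\frac{\Gamma}{ks}\Big)\Big).
\end{align*}
Now $(S-k)/s=1-(k+M\ell)/s\in[0,1]$. Thus for $M$ large enough
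$$\frac{\cL U}{kF'}\leq\beta-\gamma+2\eps+\frac Ck-\frac{\eps\Gamma}{8ks}
+\Big[\frac ks-\frac kn-\frac{\Theta\Gamma}{2kn}\Big]
+\Big[\frac{M\ell}s-\frac{\eps\Gamma}{8ks}\Big].$$

If $k/s-k/n>\eps$, then $a<1/\eps$ and $n-k>\eps n$, so
$\Gamma/(kn)\geq c\eps e^{-1/\eps}$ by (\ref{Gam}). Hence a choice of $\Theta$ in terms of
$\eps$ makes the first bracket at most $\eps$ in every state. If $M\ell/s>\eps+2M/k$, then
$s<M\ell/\eps$ and $a<\ell/2$, so $\Gamma/(ks)\geq c\sqrt n/\ell$ by (\ref{Gam}). Since
$M\ell/s\leq1$, the second bracket is at most $\eps+2M/k$ in every state. Therefore
\begin{equation}\label{U3}
\cL U\leq-F'(s)\Big((\gamma-\beta-4\eps)k-C+\frac{\eps\Gamma}{8s}\Big).
\end{equation}
Take $5\eps<\gamma-\beta$ and $k_0\geq\max(C,2M)/\eps$. Since $F'\leq1/\ell$, inequality
(\ref{U1}) follows from (\ref{Fb}) and (\ref{U3}).

For $k>k_0$ the same formulas give
$$-\frac{\ell\cL U}{U}\geq\frac{\beta(\gamma-\beta-5\eps)}{1+\eps}\cdot
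\Big(e^{-\Theta s/n}\,\frac{k\ell}{s}\Big).$$
The last factor is at least $1-\eps$. Indeed, if $\Theta s/n\leq\eps/2$, this follows from
$k\ell/s\geq k/(k+M)$. Otherwise $y=O(1)$, so $a=O(\log\ell)$ by (\ref{ya}), and the
factor is at least $c\ell/\log\ell$. For small $\eps$ we obtain (\ref{U2}).
\end{proof}

The product $G$ takes care of the states with few boxes.

\begin{lemma}\label{Locc}
For every initial state $\lambda$,
$$\ex_\lambda\sum_{t<\tau}W(X_t)\leq CN\big(1+\log(S(\lambda)/\ell)\big).$$
\end{lemma}
\begin{proof}
Take $U$ and $k_0$ from Lemma \ref{LLyap} with $\eta=\rho/2$. Choose $C_1$ with
$|bk-g|\leq C_1k$, and put $Z_0=4(C_1+1)$ and $x=1/(Z_0+2)$. Consider a state with
$k\geq2$.

Suppose first that $a\geq\ell/2$. Then $Z\geq uS\geq k/4$. The largest box has harmonic
number at least $\ell-\log k$, so also $Z\geq(x+\ell^{-1}\log k)^{-1}-1$. Using the first
bound for $k\geq4Z_0$ and the second for $k<4Z_0$, we get $Z\geq Z_0$. In (\ref{LG2}) we
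have $b\geq k/3$, and the error term is $O(kZ/\ell)$. Hence
$$\cL G\geq uG\,(kZ/4-C_1k)\geq ukG\geq x^k/\ell .$$

Suppose next that $a<\ell/2$. If $k\leq\ell^3$, then $W\geq c\sqrt n/\ell^5$ by
(\ref{Gam}), and in any case $W\geq1/\ell$. So (\ref{Gbound}) shows that
$|\cL G|+\ell^{-1}\one\{k\leq k_0\}=o(W)$.

Let $U^*=U+C_2(1-G)$ with a large constant $C_2$. Combining the two cases with (\ref{U1})
and $U\geq c$, we find $\cL U^*\leq-cU^*W$ whenever $k\geq2$. By concavity,
$\cL\log U^*\leq-cW$ in these states. Since $-C\leq\log U^*\leq C+\log(S/\ell)$, optional
stopping completes the proof.
\end{proof}

Recall that $W\geq1/\ell$, $S\leq k\ell$ and $\ex\log K_n\leq\ex\log K<\infty$. Thus the
lemma implies
\begin{equation}\label{Etau}
\ex_\lambda\tau\leq CN\ell\,(1+\log k),\qquad \ex_{\pi_n}\tau\leq CN\ell .
\end{equation}
To the order of its fluctuations, $\tau$ depends on the initial state only through the
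number of boxes. We write $\cN$ for a standard normal variable.

\begin{theorem}\label{Thit}
Assume {\rm(\ref{ass})}. Let the chain start from any partition of $n$ with $k_n$ parts,
and suppose that $\xi_n:=\log(n/k_n)/\log n\to\xi\in[0,1]$. Then
$$\frac1{\log^{3/2}n}\Big(\frac{\tau}{n^2}-\frac{(1-\xi_n^2)\log^2n}{2\gamma}\Big)
\ \stackrel{d}{\longrightarrow}\ \sqrt{\frac{2(1-\xi^3)}{3\gamma^3}}\ \cN .$$
\end{theorem}
\begin{proof}
The initial value of $y$ is $y_0=\xi_n\log n+O(\log\ell)$. Let $\sigma\leq\tau$ be the
first time when $S\leq\ell^2$. By (\ref{Etau}), $\ex(\tau-\sigma)=O(N\ell\log\ell)$, so
we may replace $\tau/n^2$ by $\sigma/N$. If $\sigma=0$ then
$(1-\xi_n^2)\log^2n=O(\ell\log\ell)$, and the claim is trivial. So let $\sigma>0$, in
which case $y(X_\sigma)=\log n+O(\log\ell)$.

Before time $\sigma$ we have $S>\ell^2$ and $k>\ell$. In such states the error term for
$\cL\Phi$ in Lemma \ref{Ltest}, with $M=0$, is $O(DW/\ell)$. Also, by (\ref{ya}),
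\begin{equation}\label{small}
y/a^2=O(W),\qquad yk/n\leq ye^{-y}\leq1 .
\end{equation}
For $d=2,3$ let $\Phi_d$ be the function of Lemma \ref{Ltest} with $F(s)=\log^d(n/s)/d$
and $J=-F''/2$. Here $D=C\ell^{d-1}$, and by (\ref{small})
$$\cL\Phi_d=\frac{y^{d-1}}a\Big(\gamma+\frac kn-\frac1a\Big)+O(\ell^{d-2}W)
=\frac{\gamma y^{d-1}}a+O(\ell^{d-2}W).$$
Similarly, for $\Psi=y^2Q/S^2$, where $F=0$ and $D=C\ell^2$,
$$\cL\Psi=\frac{y^2\Gamma}{S^2}-\frac{2y^2}a+O(\ell W).$$
Put $\Xi=\Psi+2\Phi_3/\gamma$. Using (\ref{ya}) once more, we obtain
\begin{equation}\label{drifts}
\cL\Phi_2=\gamma+O(W\log\ell),\qquad \cL\Xi=\frac{y^2\Gamma}{S^2}+O(\ell W).
\end{equation}
Up to and including time $\sigma$ we have $Q/S^2=O(1/\ell)$, whence $\Phi_2=y^2/2+O(1)$
and $\Xi=2y^3/(3\gamma)+O(\ell)$. By Lemma \ref{Ltest} the increments satisfy
\begin{equation}\label{incr}
\Delta\Phi_2=(-y+O(1))\frac{\Delta S}S,\qquad
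\Delta\Xi=O\Big(\ell^2\,\frac{|\Delta S|}S\Big).
\end{equation}

Consider the martingale
$$\cM_t=\Phi_2(X_{t\wedge\sigma})-\Phi_2(X_0)
-\frac1N\sum_{i<t\wedge\sigma}\cL\Phi_2(X_i),$$
and let $\cM'$ be defined in the same way from $\Xi$. By Lemma \ref{Locc}, the sum
$N^{-1}\sum_{t<\sigma}W(X_t)$ has mean $O(\ell)$. So, with $O_P$ denoting order in
probability, (\ref{drifts}) gives
\begin{equation}\label{sigma}
\frac{\gamma\sigma}N=\frac{(1-\xi_n^2)\log^2n}2-\cM_\sigma+O_P(\ell\log\ell),
\end{equation}
and (\ref{incr}) gives $\ex(\cM'_\sigma)^2=O(\ell^5)$.

By (\ref{incr}) the increments of $\Phi_2$, and hence those of $\cM$, are $O(1/\ell)$. The
conditional variance of an increment of $\cM$ is
$$\frac1N\sum q\,(\Delta\Phi_2)^2-\Big(\frac{\cL\Phi_2}N\Big)^2
=\frac{\cL\Xi+O(\ell W)}N ,$$
where we bounded the square using $\cL\Phi_2/N=O(1/\ell)$ and $\cL\Phi_2=O(\ell W)$.
Summing over $t<\sigma$ yields the predictable variation
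$$\langle\cM\rangle_\sigma=\Xi(X_\sigma)-\Xi(X_0)-\cM'_\sigma+O_P(\ell^2)
=\frac{2(1-\xi_n^3)}{3\gamma}\log^3n+O_P(\ell^{5/2}).$$
A sequence of centred martingales with uniformly vanishing increments, whose predictable
variations converge in probability to a constant, is asymptotically normal with that
variance \cite[Corollary 3.1]{HH}. We apply this to $\cM/\log^{3/2}n$ at time $n^3$, which
by (\ref{Etau}) exceeds $\sigma$ with probability tending to one. The theorem now follows
from (\ref{sigma}).
\end{proof}

\section{Cutoff}
\noindent
Concentration of the time needed to hit a state which carries substantial equilibrium mass
is a known mechanism of cutoff \cite{MY}. Here it gives the whole profile. We write
$\|\cdot\|_{\rm TV}$ for the total variation distance.

\begin{theorem}\label{Tcut}
Assume {\rm(\ref{ass})}. For every $r\in{\mathbb R}$, with $t_n(r)$ given by
{\rm(\ref{time})},
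$$\lim_{n\to\infty}\ \max_\lambda\,\|T^{t_n(r)}(\lambda,\cdot)-\pi_n\|_{\rm TV}
=\prob(\cN>r).$$
The same limit holds for the chain started from $n$ singletons.
\end{theorem}
\begin{proof}
Let $\delta_m=T^m((n),(n))/\pi_n((n))-1$. This sequence is nonnegative and nonincreasing,
since $T$ is reversible with nonnegative eigenvalues. Its sum over $m\geq0$ equals
$\ex_{\pi_n}\tau$ \cite[Lemma 2.11]{AF}. Take $m=\lceil n^2\ell^{5/4}\rceil$. By the
Cauchy--Schwarz inequality, reversibility and (\ref{Etau}),
$$4\,\|T^m((n),\cdot)-\pi_n\|_{\rm TV}^2\leq\delta_{2m}
\leq\frac{\ex_{\pi_n}\tau}{2m}\to0 .$$
It follows that, uniformly in $\lambda$ and $t$,
\begin{equation}\label{sandwich}
\prob_\lambda(\tau>t+m)-o(1)\leq\|T^t(\lambda,\cdot)-\pi_n\|_{\rm TV}
\leq\prob_\lambda(\tau>t-m)+o(1).
\end{equation}
Indeed, the upper bound comes from the strong Markov property at $\tau$. For the lower
bound, the function $\mu\mapsto\prob_\mu(\tau\leq m)$ has mean $1-o(1)$ under $\pi_n$, and
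mean at most $\prob_\lambda(\tau\leq t+m)$ under $T^t(\lambda,\cdot)$.

Since $m=o(n^2\log^{3/2}n)$, Theorem \ref{Thit} with $\xi_n=0$ proves the assertion for
the singletons. For arbitrary initial states, pass to a subsequence along which
$\xi_n\to\xi$. If $\xi>0$, the upper bound in (\ref{sandwich}) at $t=t_n(r)$ tends to
zero. If $\xi=0$, the limit variance is the same as for the singletons and the centring is
no larger, so the upper limit is at most $\prob(\cN>r)$.
\end{proof}

The same profile holds for the random-scan Gibbs sampler on partitions of the set
$\{1,\dots,n+1\}$, which takes out a random labelled ball and returns it by the rules (O)
and (N). Indeed, the box sizes seen after the removals form the chain $(X_t)$. The time
$\tau'$ at which the sampler reaches a single box is at least $\tau$, and is at most
$\tau+1$ except with probability $g(1)/h=O(n^{-2})$. So $\tau'$ satisfies Theorem
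\ref{Thit} and, by the Markov property, (\ref{Etau}). The sampler is an average of
orthogonal projections, so it is reversible with nonnegative eigenvalues, and the proof
above applies.

\section{The number of occupied boxes and the spectral gap}
\noindent
Consider the birth-and-death generator on $\Nat$
$$\cA\psi(k)=g(k)\big(\psi(k+1)-\psi(k)\big)+k(k-1)\big(\psi(k-1)-\psi(k)\big).$$
By (\ref{pk}) it is symmetric in $L^2(p)$. Its scale function $\sum_{j<k}1/(p_jg(j))$ grows
like $k^\gamma$. This function is unbounded, so the process is recurrent and does not
explode. It is not in $L^2(p)$, so by the limit point criterion for Jacobi matrices
\cite{Akhiezer} the operator $\cA$ is essentially self-adjoint on the finitely supported
functions. We keep the notation $\cA$ for the closure.

The functions $e_x(k)=x^k$, $0<x<1$, span a core for $\cA$. Indeed, $x\mapsto e_x$ is
analytic in the graph norm for $|x|<1$, and its Taylor coefficients at $0$ are the
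indicators of points. The product $G$, with $u=(1-x)/\ell$, is the counterpart of $e_x$ for
finite $n$. Below, a function of $k$ is also regarded as a function of the partition.

\begin{lemma}\label{Lapprox}
For each $x\in(0,1)$, the $L^2(\pi_n)$-norms of $G-e_x$ and of $\ell\cL G-\cA e_x$ tend to
zero.
\end{lemma}
\begin{proof}
In a uniform composition of $n$ with $k$ parts, a given part is at most $m$ with
probability at most $mk/n$. So for fixed $k$ all ratios $H_{n_j}/\ell$ tend to $1$ in
probability. Then $G\to x^k$, $Z\to k/x-k$ and $b\to k-1$, and (\ref{LG2}) gives
$$\ell\cL G\to(1-x)\big(k(k-1)x^{k-1}-g(k)x^k\big)=\cA e_x(k).$$
Since $K_n$ is tight, both differences tend to zero in $\pi_n$-probability.

The functions $G$, $e_x$ and $\cA e_x$ are bounded. By (\ref{Gbound}), so is $\ell\cL G$
on the states with $k>\ell^3$, and on the states where all boxes exceed $\sqrt n$, since
there $G\leq e^{-(1-x)k/3}$. The remaining states have probability at most
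$\ell^6/\sqrt n$, and on them $|\ell\cL G|\leq C\ell^2$. This proves convergence in $L^2$.
\end{proof}

\begin{theorem}\label{TBD}
Assume {\rm(\ref{ass})}, and let $X_0$ have law $\pi_n$. Then the number of boxes of
$X_{\lfloor tn^2\log n\rfloor}$, $t\geq0$, converges in finite-dimensional distributions to
the stationary birth-and-death process with generator $\cA$.
\end{theorem}
\begin{proof}
Let $m_n\to\infty$ so slowly that $\prob(K_n=k)\leq2p_k$ for $k\leq m_n$. The maps
$\psi\mapsto\psi\one\{k\leq m_n\}$ from $L^2(p)$ to $L^2(\pi_n)$ are then uniformly bounded.
As $N\ell\sim n^2\log n$, Lemma \ref{Lapprox} says that the operators $n^2\log n\,(T-I)$
converge to $\cA$ on a core, in the sense of \cite[Theorem 1.6.5]{EK}. By that theorem the
semigroups converge. In particular, for bounded $\psi$,
$$\|T^{\lfloor tn^2\log n\rfloor}\psi-e^{t\cA}\psi\|_{L^2(\pi_n)}\to0$$
locally uniformly in $t$. The claim follows by the Markov property, stationarity and
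induction on the number of time points.
\end{proof}

To find the spectral gap we need two properties of $\cA$. The link between quadratic rates
and continuous dual Hahn polynomials, used in the proof, is classical \cite{ILV}.

\begin{lemma}\label{Lspec}
The number $\rho$ belongs to the spectrum of $-\cA$. Every eigenfunction of $-\cA$ in
$L^2(p)$ with eigenvalue less than $\rho$ is constant.
\end{lemma}
\begin{proof}
Let $\psi_m(k)=k^{\gamma/2}\phi(m^{-1}\log k)$, where $\phi\neq0$ is smooth and supported
in $[1,2]$. By (\ref{pk}), $\|\psi_m\|^2$ has order $m$. Taylor's formula gives
$(\cA+\gamma^2/4)\psi_m=O(k^{\gamma/2}/m)$, and this function vanishes for $k>e^{2m}+1$, so
its squared norm is $O(1/m)$. Thus $\gamma^2/4$ is in the spectrum. Further,
$\cA k=(1-\gamma)k+\zeta$, so $\gamma-1$ is an eigenvalue when $k\in L^2(p)$, that is, when
$\gamma>2$. This proves the first assertion.

Let $-\cA\psi=\omega\psi$ with $0\neq\psi\in L^2(p)$ and $0\leq\omega<\rho$. The equation
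determines $\psi$ from $\psi(1)$, so $\psi$ is constant if $\omega=0$. We show that
$\omega>0$ is impossible.

For $\gamma\geq2$ normalize $\psi(1)=-1$ and put $w_k=\psi(k+1)-\psi(k)$. Then
$w_1=\omega/g(1)>0$ and
$$g(k+1)(w_{k+1}-w_k)=k(k-1)(w_k-w_{k-1})+(\gamma-1-\omega)w_k .$$
Hence $w_k$ is positive and increasing, which forces $k\in L^2(p)$. By orthogonality of
eigenfunctions, $\psi$ and $k$ are uncorrelated under $p$. This is impossible, since both
are strictly increasing.

For $\gamma<2$ write $g(k)=(k-z_1)(k-z_2)$, and define ${\sf a}=-\gamma/2$,
${\sf a}+{\sf b}=1-z_1$, ${\sf a}+{\sf c}=1-z_2$, so that ${\sf b}+{\sf c}=2$. With $j=k-1$
the birth and death rates become
$$(j+{\sf a}+{\sf b})(j+{\sf a}+{\sf c}),\qquad j(j+{\sf b}+{\sf c}-1).$$
So the eigenvalue equation is the recurrence for the continuous dual Hahn polynomials
$S_j(\omega-{\sf a}^2;{\sf a},{\sf b},{\sf c})$. By \cite[Section 9.3]{KLS}, if ${\sf a}<0$
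and ${\sf a}+{\sf b},{\sf a}+{\sf c}$ are positive, or are complex conjugates with positive
real part, these polynomials are orthogonal for a measure in $\omega$ carried by
$[{\sf a}^2,\infty)$ and the points ${\sf a}^2-({\sf a}+i)^2$ with integer
$0\leq i<-{\sf a}$. The condition holds because $1-z_1$ and $1-z_2$ have sum $2-\gamma>0$
and product $g(1)>0$. By essential self-adjointness the orthogonality measure is unique,
and its support is the spectrum of $-\cA$. Hence the spectrum lies in
$\{0\}\cup[\gamma^2/4,\infty)$.
\end{proof}

Theorem \ref{TBD} does not by itself determine the gap of $T$, because an eigenfunction
might live on states of vanishing probability. Lemma \ref{LLyap} excludes this.

\begin{theorem}\label{Tgap}
Assume {\rm(\ref{ass})}. The spectral gap of $T$ is $(\rho+o(1))/(n^2\log n)$, with $\rho$
given by {\rm(\ref{rho})}.
\end{theorem}
\begin{proof}
Let $\omega_n$ be the least positive eigenvalue of $-\ell\cL$. We must show that
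$\omega_n\to\rho$. By Lemma \ref{Lapprox}, for every nonconstant $\psi$ in the span of the
$e_x$ the quotient $\langle\psi,-\cA\psi\rangle/{\rm Var}_p\,\psi$ is a limit of such
quotients for $-\ell\cL$. The span is a core and $\rho$ is in the spectrum of $-\cA$, so
$\limsup\omega_n\leq\rho$.

Suppose that $\omega_n\to\omega<\rho$ along a subsequence. Let $\varphi_n$ be corresponding
eigenfunctions, of mean $0$ and norm $1$ in $L^2(\pi_n)$. Take $U$ and $k_0$ from Lemma
\ref{LLyap} with $\eta<\rho-\omega$, and let $\mu_n=\pi_n(\varphi_n^2\one\{k\leq k_0\})$.
As in \cite{BBCG}, we bound the Dirichlet form from below by means of $U$. The inequality
$(\Delta\varphi)^2\geq\Delta U\,\Delta(\varphi^2/U)$ and reversibility give
$$\omega_n=\langle\varphi_n,-\ell\cL\varphi_n\rangle
\geq\langle\varphi_n^2,-\ell\cL U/U\rangle\geq(\rho-\eta)(1-\mu_n)-C\mu_n .$$
Hence $\liminf\mu_n>0$.

Next, $\varphi_n$ is nearly constant on the states with a fixed number $k\geq2$ of boxes.
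Put $m_i=n_i-1$, and consider the chain on vectors $(m_1,\dots,m_k)$ with sum $n-k$ which
moves a unit from $i$ to $j$ at rate $m_i(m_j+1)$. This is a Moran model with $k$ types. It
is reversible for the uniform distribution, and its generator has eigenvalues $-d(d+k-1)$,
$d=0,\dots,n-k$, so its gap is $k$ \cite{KM}. The rates (\ref{rates}) are at least half of
these rates. Comparing the Dirichlet forms gives
$$\prob(K_n=k)\,{\rm Var}(\varphi_n\,|\,k)
\leq\langle\varphi_n,-\cL\varphi_n\rangle=\omega_n/\ell\to0 .$$

Along a further subsequence the conditional means $\ex(\varphi_n\,|\,k)$ converge for every
$k$ to some $\psi(k)$. By Fatou's lemma $\psi\in L^2(p)$, and by the last two paragraphs
$\psi\neq0$. The Cauchy--Schwarz inequality and tightness of $K_n$ give
$\langle\varphi_n,v\rangle_{\pi_n}\to\langle\psi,v\rangle_p$ for every bounded function $v$
of $k$. In particular $\psi$ has mean zero, and by Lemma \ref{Lapprox}
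$$\langle\psi,(\cA+\omega)e_x\rangle_p
=\lim\,\langle\varphi_n,(\ell\cL+\omega_n)G\rangle_{\pi_n}=0,\qquad 0<x<1 .$$
So $\psi$ is a nonconstant eigenfunction of $-\cA$ with eigenvalue $\omega<\rho$, contrary
to Lemma \ref{Lspec}.
\end{proof}

\section{General Gibbs partitions and the quadratic rule}
\noindent
Two features of Gnedin's rule have been used. The first, the weight $n_j+1$ of an old box,
makes harmonic numbers the natural scale for box sizes. It is shared by all Gibbs
partitions of genus $-1$ \cite{GP}. If such a partition opens a new box with probability
$\nu=\nu_n(k)$, the mean increment of $S$ in one step of its up-down chain is
$$\frac{k+n\nu}{n+k}-\frac{k+\nu}{n+1}=\frac{(n^2-k)\nu-k(k-1)}{(n+k)(n+1)} .$$
The second feature is particular to the quadratic rule. For $\nu=g/h$ the two terms in the
numerator, each of order $k^2$, cancel up to $O(k)$ over the entire range $1\leq k\leq n$.
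This is why the chain spends a long time on every scale of $k$, and why a central limit
theorem appears.

We have not treated the case where $g$ has a root in $\Nat$ and $K$ is bounded. It would be
interesting to know for which other laws of $K$ the up-down chain of genus $-1$ has a
cutoff.

\end{document}
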